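\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem*{Theorem*}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\N}{\mathcal{N}}
\newcommand{\NPPP}{\mathrm{NP}^{\mathrm{PP}}}
\newcommand{\PPP}{\mathrm{P}^{\mathrm{PP}}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{Exact Complexity and Approximability of Assortment\\ Optimization Under the Ising Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When customers buy baskets of products, a retailer choosing an assortment has to weigh complementarity against substitution. The Ising model captures both effects, and Vasilyev, Maier, and Seifert showed that assortment optimization under this model is NP-hard. In this paper, we determine the exact complexity of the problem. It is $\NPPP$-complete, even if only two pairs of products are substitutes, each product interacts with at most three others, and a single product is profitable. Two pairs is the threshold: With one pair, we prove that one of three explicit assortments is optimal. We also establish the limits of approximation. In general, it is $\Sigma_2^p$-hard to approximate the optimal profit for $n$ products within a factor of $2^{n^c}$, for any constant $c$. If the interactions of each product have total strength at most $D$, then offering everything earns a fraction $e^{-D}$ of the optimum, and no polynomial-time algorithm improves this guarantee by more than a factor of $1+e^{-\Omega(D)}$ for large $D$, unless $\mathrm{P}=\mathrm{NP}$. Finally, on each minor-closed class of graphs, the problem either has a fully polynomial-time approximation scheme or is NP-hard to approximate within $2^{n^c}$.

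\smallskip
\noindent\textit{Keywords:} assortment optimization; Ising model; multi-purchase choice; computational complexity
\end{abstract}

\section{Introduction}

A retailer whose customers shop in baskets cannot judge a product by its own sales. Delisting a printer lowers the demand for its cartridges, whereas delisting one brand of coffee raises the demand for another. These effects travel through the product portfolio, so an assortment decision can matter for products that are not directly related to the one removed. The Ising model describes such behavior by a graph on the products, in which positive edges join complements and negative edges join substitutes.

\cite{VMS} formulated the assortment optimization problem under this model and showed that it is NP-hard. Their argument rests on the difficulty of computing the partition function, which is already present when a single assortment is evaluated. It leaves open whether selecting an assortment is harder than evaluating one, and whether near-optimal assortments can be found efficiently. The same authors proved that all products should be offered if there are no negative edges, which raises the question of how much substitution it takes to make the problem hard.

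In this paper, we answer these questions. Our main result is that the decision version of the problem is complete for $\NPPP$, a class that contains the entire polynomial hierarchy. Unless $\PPP=\NPPP$, the problem thus stays intractable for a retailer who can evaluate every assortment exactly and for free. Two negative edges suffice for this result. With one negative edge, we show that it is optimal to offer either all products or all products but one of the two substitutes.

We then study approximation. We prove that even an exponentially small fraction of the optimal profit cannot be guaranteed, and that access to a solver for NP problems does not help unless the polynomial hierarchy collapses. We also consider two natural restrictions. For bounded interactions, we identify the best achievable guarantee up to a factor that tends to one as the bound grows. For graphs from a minor-closed class, we give a complete classification.

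Section~\ref{sec:lit} reviews related work, and Section~\ref{sec:model} presents the model and the necessary background. Our results are stated and discussed in Section~\ref{sec:ao}. Section~\ref{sec:concl} closes with open questions, and all proofs are given in the appendices.

\section{Literature Review}
\label{sec:lit}

The binary Ising model coincides with the multivariate logit model of \cite{Russell}, and several papers address assortment optimization under its variants. \cite{Tulabandhula} proved NP-completeness when baskets contain at most two products. \cite{Chen} considered customers who buy at most one product per category. For two categories, they proved strong NP-hardness and gave a $0.74$-approximation. For three categories, they ruled out constant-factor approximations under the Exponential Time Hypothesis. \cite{Jasin} developed a fully polynomial-time approximation scheme (FPTAS) for a setting with restricted, category-level interactions.

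More recently, \cite{He} studied logit models in which the baskets that customers consider are the edges of a given hypergraph. They derived mixed-integer formulations and showed that approximation within $O(n^{1-\varepsilon})$ is NP-hard. When baskets are listed explicitly, an assortment is easy to evaluate and the decision problem lies in NP. The Ising model instead gives positive probability to all $2^n$ baskets. For this model, the NP-hardness theorem of \citet[Theorem~1]{VMS} is the strongest complexity result for assortment optimization that we know of.

Related problems arise for graphical models. \cite{ChenMossel} established a computational phase transition for fixing a bounded number of spins so as to maximize influence, and \cite{Hayakawa} classified the problem of finding the sign of a large spin correlation. \cite{Park} proved that finding the most probable values of a designated set of variables in a Bayesian network is $\NPPP$-complete, and \cite{deCampos} gave an FPTAS for that problem when the treewidth and the number of states are bounded. Our main reduction starts from the same problem as that of \cite{Park}, and our FPTAS adapts the table-pruning method of \cite{deCampos}. We also use two standard devices: polynomial interpolation \citep{Valiant} and the encoding of circuits by quadratic penalties (see, e.g., \citealp{Gu}).

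Hardness results for inference do not transfer directly to our setting, because the retailer is not confined to designated variables. Any auxiliary product in a reduction can be removed from the assortment, and removing an endpoint of a negative edge eliminates that edge. Our constructions must make such removals unprofitable.

\section{Model Formulation}
\label{sec:model}

\subsection{Ising Choice Model}

Let $\N=\{1,\dots,n\}$ be the set of products. We identify a basket with its indicator vector $x\in\{0,1\}^n$ and write $|x|$ for its size. Given a symmetric parameter matrix $\theta$, let $\lambda_i=e^{\theta_{ii}}$ and $w_{ij}=e^{2\theta_{ij}}$. A customer who is offered $S\subseteq\N$ buys basket $x\subseteq S$ with probability
\begin{equation}
\label{eq:model}
p(x|S)=\frac{w(x)}{Z(S)},\qquad w(x)=\prod_i\lambda_i^{x_i}\prod_{i<j}w_{ij}^{x_ix_j},\qquad Z(S)=\sum_{x\subseteq S}w(x).
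\end{equation}
The empty basket has weight one, so $Z(S)\ge1$. The graph of the model has an edge $ij$ whenever $\theta_{ij}\ne0$, and the sign of the edge is that of $\theta_{ij}$. We often specify a model by a polynomial $U$ of degree at most two and a number $M>1$, since $M^{U(x)-U(0)}$ is a weight function of the form~\eqref{eq:model}.

A model without negative edges satisfies the hypothesis of the following theorem of \cite{FKG}.

\begin{Theorem*}[FKG inequality]
Let $\mu$ be a positive probability distribution on the subsets of a finite set such that $\mu(x\cup y)\mu(x\cap y)\ge\mu(x)\mu(y)$ for all $x,y$. Then any two nondecreasing functions have nonnegative covariance under $\mu$.
\end{Theorem*}

\subsection{Background on Complexity Classes}

The class PP contains every problem that asks whether a sum of exponentially many integers, each computable in polynomial time, is nonnegative \citep{Fenner}. Giving deterministic and nondeterministic polynomial time an oracle for PP yields $\PPP$ and $\NPPP$. The polynomial hierarchy PH and its second level $\Sigma_2^p$ satisfy
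\[
\mathrm{NP}\subseteq\mathrm{P}^{\mathrm{NP}}\subseteq\Sigma_2^p\subseteq\mathrm{PH}\subseteq\PPP\subseteq\NPPP,
\]
where the fourth inclusion is due to \cite{Toda}.

We use two complete problems. Let $\varphi(a,b)$ be a Boolean formula in two blocks of variables, and let $G(a)=|\{b:\varphi(a,b)=1\}|$. Deciding whether $\max_aG(a)$ reaches a given integer is $\NPPP$-hard, as it includes the problem E-MAJSAT of \cite{Littman}. Deciding whether some $a$ satisfies $\varphi(a,b)=1$ for all $b$ is $\Sigma_2^p$-hard \citep{Stockmeyer}.

\section{Assortment Optimization}
\label{sec:ao}

\subsection{Problem Definition and Exact Complexity}

Let $r_i\ge0$ be the margin of product $i$, and let $r(x)=\sum_ir_ix_i$. The retailer solves
\[
R^*=\max_{S\subseteq\N}R(S),\qquad R(S)=\sum_{x\subseteq S}p(x|S)\,r(x).
\]
The decision version asks whether $R^*\ge K$. The numbers $\lambda_i$, $w_{ij}$, $r_i$, and $K$ are rationals written in binary. A \emph{$\rho$-approximation} is a deterministic algorithm that always returns an assortment with $R(S)\ge\rho R^*$.

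\begin{Theorem}
\label{thm:main}
The decision version of the assortment optimization problem under the Ising model is $\NPPP$-complete under polynomial-time many-one reductions. It remains so for instances with exactly two negative edges, maximum degree three, and only one nonzero margin.
\end{Theorem}

\begin{Remark}
\label{rem:round}
If every $\log w(x)$ changes by at most $\eta$, then every $R(S)$ changes by a factor between $e^{-2\eta}$ and $e^{2\eta}$. All our reductions leave a relative gap of at least $2^{-\mathrm{poly}(n)}$. Our hardness results therefore also hold when the input is a rational matrix $\theta$. Membership in $\NPPP$ and the FPTAS below refer to the encoding by weights.
\end{Remark}

\noindent The proof (see \ref{app:main}) has two main steps. We first express a counting function as the difference between the partition functions of two models that have no negative edges. We then use two negative edges to turn this difference into expected profit, while rewarding the retailer for keeping all auxiliary products.

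Comparing $R(S)$ with $K$ for a given $S$ is a problem in PP. By Theorem~\ref{thm:main}, optimization does not reduce to such evaluations in polynomial time unless $\PPP=\NPPP$. The theorem also shows that the problem has no exact mixed-integer linear formulation that can be constructed in polynomial time, unless $\mathrm{NP}=\NPPP$.

Our next result shows that the second negative edge is needed.

\begin{Theorem}
\label{thm:one}
If $uv$ is the only negative edge, then one of the assortments $\N$, $\N\setminus\{u\}$, and $\N\setminus\{v\}$ is optimal.
\end{Theorem}

\noindent The proof is given in \ref{app:one}. With one negative edge, three queries to a PP oracle solve the decision problem, so this case is not $\NPPP$-hard unless $\PPP=\NPPP$. Theorem~\ref{thm:one} extends Theorem~2 of \cite{VMS}, which covers the case without negative edges.

\begin{Example}
Example~1 of \cite{VMS} has margins $(10,10,100)$, diagonal parameters $(1,5,5)$, and $\theta_{12}=5$, $\theta_{13}=2$, $\theta_{23}=-5$. Product~1 has only positive edges, yet removing it from the full assortment raises the profit from about $47$ to about $55$. Theorem~\ref{thm:one} says that it should nevertheless be kept. Indeed, the other two candidates yield $R(\{1,2\})\approx20$ and $R(\{1,3\})\approx110$, so $\{1,3\}$ is optimal.
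\end{Example}

\subsection{Hardness of Approximation}

Theorem~\ref{thm:main} relies on small differences in profit. If the number of negative edges is unrestricted, then even very coarse approximation is hard for the second level of the polynomial hierarchy.

\begin{Theorem}
\label{thm:sigma}
Fix a positive integer $c$, and consider instances of maximum degree three in which one margin equals one and all others are zero.
\begin{enumerate}
\item[(a)] It is $\Sigma_2^p$-hard to distinguish $R^*\ge1-2^{-n^c}$ from $R^*\le2^{-n^c}$.
\item[(b)] Unless $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$, there is no polynomial-time $2^{-n^c}$-approximation, even with an NP oracle.
\end{enumerate}
\end{Theorem}

\noindent The proof can be found in \ref{app:sigma}. Part~(b) applies, for instance, to any polynomial-time procedure that may call an exact mixed-integer linear programming solver at no cost.

\subsection{Impact of Interaction Strength}

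The parameters $\theta_{ij}$ in Theorem~\ref{thm:sigma} grow polynomially with $n$. We now ask what can be achieved if the total influence on each product is bounded.

\begin{Definition}
The interaction strength of an instance is $\max_i\sum_{j\ne i}2|\theta_{ij}|$.
\end{Definition}

\begin{Theorem}
\label{thm:strength}
Consider instances with interaction strength at most $D$.
\begin{enumerate}
\item[(a)] Offering all products is an $e^{-D}$-approximation.
\item[(b)] There are constants $c_0,D_0>0$ such that, for every fixed rational $D\ge D_0$, there is no polynomial-time $(1+e^{-c_0D})\,e^{-D}$-approximation unless $\mathrm{P}=\mathrm{NP}$.
\end{enumerate}
\end{Theorem}

\noindent The proof is provided in \ref{app:strength}. The best polynomial-time guarantee is thus $(1+o(1))e^{-D}$ as $D\to\infty$, with both the exponent and the leading constant determined. Heuristics can improve considerably on the unoptimized assortment for particular instances, as in the experiments of \cite{VMS}, but their worst-case guarantee is asymptotically no better.

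\subsection{Impact of Graph Structure}

Lastly, we restrict the graph and leave the parameters arbitrary. A class of graphs is \emph{minor-closed} if it is closed under deleting nodes, deleting edges, and contracting edges. Forests and planar graphs are examples.

\begin{Theorem}
\label{thm:graph}
Consider instances whose graph belongs to a fixed minor-closed class.
\begin{enumerate}
\item[(a)] If the class has bounded treewidth, then the problem has an FPTAS.
\item[(b)] Otherwise, and in particular for planar graphs, there is no polynomial-time $2^{-n^c}$-approximation for any constant $c$ unless $\mathrm{P}=\mathrm{NP}$.
\end{enumerate}
\end{Theorem}

\noindent See \ref{app:graph} for the proof. \cite{VMS} suggested sparsifying the graph so that it splits into small components. By part~(a), near-optimal assortments can be computed as soon as the treewidth is small, even if the graph stays connected.

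\section{Conclusions and Future Work}
\label{sec:concl}

We showed that assortment optimization under the Ising model is $\NPPP$-complete, and that this level of difficulty begins with the second pair of substitutes. We also ruled out exponential-factor approximation in general, found the asymptotically optimal guarantee for bounded interactions, and classified the minor-closed graph classes.

Several questions remain open. Theorem~\ref{thm:strength} does not determine the best guarantee for small $D$. For planar graphs, we proved only NP-hardness of approximation, and we do not know whether Theorem~\ref{thm:sigma} extends to them. It would also be useful to know how the best guarantee depends on the number of negative edges.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

For membership, note that $R(S)\ge K$ if and only if $\sum_{x\subseteq S}w(x)(r(x)-K)\ge0$. After multiplication by the product of all denominators in the input, each summand is an integer computable in polynomial time. We can therefore guess $S$ and check it with one PP query.

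For hardness, we need four lemmas. Each construction below that involves a large integer $M$ introduces it after its input, of length $L$, has been fixed. We write $O^*(M^j)$ for a quantity of absolute value at most $2^{\mathrm{poly}(L)}M^j$, uniformly over $M$ and over all assortments. These bounds arise from sums over baskets in which each term is a power of $M$ times a coefficient of polynomial length that does not depend on $M$. An error $O^*(1/M)$ can be made smaller than a given $\varepsilon$ by choosing $M$ with $\mathrm{poly}(L)+O(\log(1/\varepsilon))$ bits.

\begin{Lemma}
\label{lem:circuit}
Given a Boolean circuit, one can construct in polynomial time a set $V$ of binary variables that includes the inputs, and a family $\mathcal C$ of nonempty subsets of $V$ that have size at most four and cover $V$, with the following property. An input assignment extends to a solution of
\[
\textstyle\sum_{j\in C}z_j=1\qquad\text{for all }C\in\mathcal C
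\]
if and only if the circuit accepts it, and the extension is then unique. Moreover, each input $\alpha$ has a companion $\bar\alpha\in V$ with $\{\alpha,\bar\alpha\}\in\mathcal C$.
\end{Lemma}

\begin{proof}
Add the companions, and rewrite the circuit with NOR gates. For a gate with inputs $\alpha$ and $\beta$, add four variables and the sets $\{g_{00},g_{01},g_{10},g_{11}\}$, $\{\alpha,g_{00},g_{01}\}$, and $\{\beta,g_{00},g_{10}\}$. The three equations hold exactly when $g_{\alpha\beta}=1$ and the other three new variables are zero. Hence $g_{00}$ is the output of the gate. Finally, add the singleton containing the output of the circuit.
\end{proof}

A \emph{difference problem} consists of product sets $Q\subseteq Y$ and two weight functions $w^+,w^-$ on $Y$. They have the same pair weights $w_{ij}\ge1$ but may have different individual weights $\lambda_i^+,\lambda_i^-$. With $Z^\pm(T)=\sum_{y\subseteq T}w^\pm(y)$, its value is
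\[
\Delta=\max_{Q\subseteq T\subseteq Y}\bigl(Z^+(T)-Z^-(T)\bigr).
\]

\begin{Lemma}
\label{lem:diff}
Given $\varphi$ and $M$, one can construct in polynomial time a difference problem with $M\Delta=\max_aG(a)+O^*(1/M)$.
\end{Lemma}

\begin{proof}
Let $a\in\{0,1\}^m$, and compare vectors coordinatewise. For $\sigma\in\{0,1\}$, let $F_\sigma(a)$ count the triples of binary vectors $(a',a'',b)$ such that $a'+a''\le a$, $\varphi(a',b)=1$, and $|a|-|a'|\equiv\sigma\pmod 2$. Then
\[
F_0(a)-F_1(a)=\sum_{a'\le a}(-2)^{|a|-|a'|}G(a').
\]
By the binomial theorem, $\sum_{a:\,a'\le a\le s}2^{|s|-|a|}(-2)^{|a|-|a'|}$ is one if $a'=s$ and zero otherwise. Consequently, for every $s\in\{0,1\}^m$,
\begin{equation}
\label{eq:inversion}
\sum_{a\le s}2^{|s|-|a|}\bigl(F_0(a)-F_1(a)\bigr)=G(s).
\end{equation}

Apply Lemma~\ref{lem:circuit} to a circuit with inputs $(a,a',a'',b)$ that tests the conditions defining $F_\sigma$. This gives $V_\sigma$ and $\mathcal C_\sigma$. For $z\in\{0,1\}^{V_\sigma}$, let $a(z)=(z_1,\dots,z_m)$ be the block of inputs $a$, and put
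\[
q_\sigma(z)=\sum_{C\in\mathcal C_\sigma}\Bigl(\sum_{j\in C}z_j-1\Bigr)^2.
\]
There are $F_\sigma(a)$ vectors $z$ with $a(z)=a$ and $q_\sigma(z)=0$. Products of distinct variables have nonnegative coefficients in $q_\sigma$, and $0\le q_\sigma\le d$, where $d=9\max_\sigma|\mathcal C_\sigma|$. The $(d+1)$st finite difference of a polynomial of degree at most $d$ vanishes, so
\begin{equation}
\label{eq:interp}
\sum_{k=1}^{d+1}(-1)^{k-1}\binom{d+1}{k}k^q=\ind[q=0]\qquad\text{for }q=0,\dots,d.
\end{equation}

For each index $l=(\sigma,k)$ with $\sigma\in\{0,1\}$ and $1\le k\le d+1$, define
\[
c_l=(-1)^{\sigma+k-1}\binom{d+1}{k}k^{q_\sigma(0)},\qquad c_l^\pm=1+\max\{\pm c_l,0\},
\]
so that $c_l^+-c_l^-=c_l$. The set $Y$ contains $m$ \emph{selectors}, with purchase indicators $\xi_1,\dots,\xi_m$. For each $l$, it also contains one product with indicator $o_l$ and a copy of $V_\sigma$ with indicators $z^l$. Let $Q$ consist of all products other than the selectors, and set
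\[
w^\pm(y)=\prod_{l=(\sigma,k)}\Bigl(\frac{c_l^\pm}{M}\Bigr)^{o_l}k^{\,q_\sigma(z^l)-q_\sigma(0)}M^{-2v_l},\qquad
v_l=(1-o_l)|z^l|+\sum_{i=1}^mz^l_i(1-\xi_i).
\]
Each pair weight is either $M^2$ or a nonnegative power of some $k$, and it is the same for both signs. We have thus defined a difference problem.

Let $T$ consist of $Q$ and the selectors indicated by $s$. The exponent of $1/M$ in $w^\pm(y)$ is $\sum_l(o_l+2v_l)$. If it is zero, then all $o_l$ vanish, and the basket contributes equally to $Z^+(T)$ and $Z^-(T)$. It equals one exactly when a single $o_l$ is one, $z^{l'}=0$ for $l'\ne l$, and $a(z^l)\le\xi$. For given $z^l$ with $a(z^l)\le s$, there are $2^{|s|-|a(z^l)|}$ such vectors $\xi\le s$. Therefore,
\[
M\bigl(Z^+(T)-Z^-(T)\bigr)=\sum_{l=(\sigma,k)}c_l\sum_{z:\,a(z)\le s}2^{|s|-|a(z)|}k^{\,q_\sigma(z)-q_\sigma(0)}+O^*(1/M).
\]
Summing over $k$ by~\eqref{eq:interp} turns the main term into the left-hand side of~\eqref{eq:inversion}, which equals $G(s)$.
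\end{proof}

\begin{Lemma}
\label{lem:two}
Given a difference problem and $M\ge2^{\mathrm{poly}(L)}$, one can construct in polynomial time a number $A$ and an instance with exactly two negative edges such that $R^*=A+\Delta+O^*(1/M)$.
\end{Lemma}

\begin{proof}
We may assume that $Y\ne\emptyset$. Let $B=2|Y|+2\ge4$. Let $P\ge Z^+(Y)+Z^-(Y)$ be $2^{|Y|+1}$ times the product of all input weights that exceed one. Add four products $t,u,v,g$ to $Y$. For a basket $x$, let $y$ be its part in $Y$, let $h=x_u+x_v$, and define
\begin{align*}
E(x)&=(B+3)(1-x_t)+h\bigl((B+1)x_t-1\bigr)+(B+1)x_g+(2-h-2x_g)|y|,\\
w(x)&=M^{B+3-E(x)}\,w^-(y)\prod_{i\in y}(\lambda_i^+/\lambda_i^-)^{x_g}.
\end{align*}
This weight function has the form~\eqref{eq:model}. The edges $tu$ and $tv$ have weight $M^{-B-1}$. For $i\in Y$, the edges $ui$ and $vi$ have weight $M$, and $gi$ has weight $M^2\lambda_i^+/\lambda_i^->1$. Thus $tu$ and $tv$ are the only negative edges. The margins are
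\[
r_t=r_g=M^{B+1},\qquad r_u=r_v=PM^B,\qquad r_i=PM^2/\lambda_i^-\quad(i\in Q),
\]
and zero on $Y\setminus Q$.

For $x_g=0$, the values of $E$ are as follows:
\[
\begin{array}{c|ccc}
 & h=0 & h=1 & h=2\\\hline
x_t=1 & 2|y| & B+|y| & 2B\\
x_t=0 & B+3+2|y| & B+2+|y| & B+1
\end{array}
\]
Setting $x_g=1$ replaces $w^-(y)$ by $w^+(y)$ and adds $B+1-2|y|\ge3$ to $E$. The upper left entry then becomes $B+1$, and all other entries become at least $B+3$.

Suppose that $t\in S$, and let $T=S\cap Y$. Only the basket $\{t\}$ has $E=0$, so $Z(S)=M^{B+3}(1+O^*(1/M))$, with a nonnegative error term. Collecting the baskets with the smallest value of $E$ in each event, we obtain
\begin{align*}
M^{B+1}p(x_t=0|S)&=\ind[u,v\in S]\,Z^-(T)+O^*(1/M),\\
M^{B+1}p(x_g=1|S)&=\ind[g\in S]\,Z^+(T)+O^*(1/M),\\
M^{B}p(x_j=1|S)&=\ind[j\in S]+O^*(1/M)&&(j=u,v),\\
M^{2}p(x_i=1|S)&=\ind[i\in S]\,\lambda_i^-+O^*(1/M)&&(i\in Y).
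\end{align*}
The leading terms come from the baskets $\{u,v\}\cup y$, $\{t,g\}\cup y$, $\{t,j\}$, and $\{t,i\}$, respectively. Hence
\[
R(S)=M^{B+1}+P\,\bigl|S\cap(Q\cup\{u,v\})\bigr|+\ind[g\in S]Z^+(T)-\ind[u,v\in S]Z^-(T)+O^*(1/M).
\]
Omitting a product of $Q\cup\{u,v\}$ costs $P$ in the second term, while the sum of the next two terms always lies in $[-Z^-(Y),Z^+(Y)]$. Including $g$ never lowers the expression without its error term. That expression therefore has a maximizer containing $Q\cup\{u,v,g\}$, and its maximum is $A+\Delta$, where $A=M^{B+1}+P(|Q|+2)$.

Now suppose that $t\notin S$. Deleting $g$ from a basket lowers $E$ by at least three, so $p(x_g=1|S)=O^*(M^{-3})$. All offered products other than $g$ have margins $O^*(M^B)$. Thus $R(S)=O^*(M^B)$, and $S$ is not optimal.
\end{proof}

\begin{Lemma}
\label{lem:normal}
Given an instance and $M$, each of the following can be constructed in polynomial time without changing the number of negative edges.
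\begin{enumerate}
\item[(a)] An instance with one margin equal to one, all other margins zero, and optimal profit $M^{-2}+M^{-3}(R^*+O^*(1/M))$.
\item[(b)] An instance of maximum degree three with the same nonzero margins, together with a polynomial-time map $S'\mapsto S$ from its assortments onto the original ones, such that its profit function satisfies $R'(S')=R(S)+O^*(1/M)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Add a product $0$ with $\lambda_0=M^{-2}$ and $w_{0i}=1+r_i/M$. Give it margin one and set all other margins to zero. Assortments without product $0$ earn nothing. Under $S\cup\{0\}$, the odds of buying product $0$ are
\[
M^{-2}\sum_{x\subseteq S}p(x|S)\prod_{i\in x}(1+r_i/M)=M^{-2}+M^{-3}R(S)+O^*(M^{-4}).
\]
The purchase probability differs from the odds by $O^*(M^{-4})$.

(b) Replace each product $i$ of degree $d_i>3$ by a path of $d_i$ copies, and attach one of its edges to each copy. The first copy inherits $\lambda_i$ and $r_i$, and the others get individual weight one and margin zero. For consecutive copies $j,j'$, multiply the weight function by $M^{-(x_j-x_{j'})^2}$, which creates a positive edge. Map $S'$ to the set $S$ of products all of whose copies lie in $S'$. The baskets in $S'$ on which all copies of each product agree correspond bijectively to the baskets in $S$, with equal weights and profits. The other baskets have total weight $O^*(1/M)$. Since $Z(S)\ge1$, the claim follows.
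\end{proof}

To finish the proof of Theorem~\ref{thm:main}, let $\varphi$ and an integer $K_0$ be given. Apply Lemmas~\ref{lem:diff}, \ref{lem:two}, \ref{lem:normal}(a), and \ref{lem:normal}(b) in this order, each with its own $M$. Each step transforms the optimal value by a known increasing affine map, up to an error that we can make exponentially small relative to the slopes. We obtain in polynomial time an instance of the required form and rationals $A_0$ and $A_1>0$ such that
\[
\bigl|(R^*-A_0)/A_1-\max_aG(a)\bigr|\le1/4.
\]
Since $G$ is integer-valued, $\max_aG(a)\ge K_0$ if and only if $R^*\ge A_0+A_1(K_0-1/2)$. \qed

\section{Proof of Theorem~\ref{thm:one}}
\label{app:one}

Let $S$ be optimal. Suppose first that $u\notin S$. The model on $\N\setminus\{u\}$ has no negative edges, and $p(\cdot|S)$ is obtained from it by conditioning on the decreasing event $x\subseteq S$. As $r(x)$ is nondecreasing, the FKG inequality gives $R(S)\le R(\N\setminus\{u\})$. The case $v\notin S$ is symmetric.

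It remains to consider $S=T\cup\{u,v\}$ with $T\subseteq W=\N\setminus\{u,v\}$. We show that $\N$ is then optimal. For $\tau\subseteq\{u,v\}$ and $X\in\{T,W\}$, let
\[
Z_\tau(X)=\sum_{y\subseteq X}w(\tau\cup y),\qquad
\mu_\tau^X(y)=\frac{w(\tau\cup y)}{Z_\tau(X)},\qquad
f_\tau(X)=\sum_{y\subseteq X}\mu_\tau^X(y)\,r(\tau\cup y).
\]
Each $\mu_\tau^X$ satisfies the hypothesis of the FKG inequality. Conditioning as above, we get
\begin{equation}
\label{eq:fmono}
f_\tau(T)\le f_\tau(W).
\end{equation}
For $\sigma\subseteq\tau$, the ratio $\mu_\tau^X(y)/\mu_\sigma^X(y)$ is nondecreasing in $y$, because no negative edge joins $\{u,v\}$ to $W$. By the FKG inequality, every nondecreasing function has at least as large a mean under $\mu_\tau^X$ as under $\mu_\sigma^X$. Applying this to $r(y)$ with $X=T$, and to $\ind[y\not\subseteq T]$ with $X=W$, shows that both $f_\tau(T)$ and $\rho_\tau=Z_\tau(W)/Z_\tau(T)$ are nondecreasing in $\tau$.

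Put $g_\tau=Z_\tau(T)(f_\tau(T)-R^*)$. For every $\omega\subseteq\{u,v\}$,
\begin{equation}
\label{eq:down}
\sum_{\tau\subseteq\omega}g_\tau=Z(T\cup\omega)\bigl(R(T\cup\omega)-R^*\bigr)\le0,
\end{equation}
with equality for $\omega=\{u,v\}$. We claim that $\sum_{\tau\in\mathcal U}g_\tau\ge0$ for each of the five nonempty upward-closed families $\mathcal U$ of subsets of $\{u,v\}$. For the family of all subsets, the sum is zero. Three further families are the complements of $\{\tau:\tau\subseteq\omega\}$ for $\omega=\emptyset,\{u\},\{v\}$, and for these the claim follows from~\eqref{eq:down}. The last family contains only $\{u,v\}$. Here $g_{\{u,v\}}\ge0$, because $R^*$ is a weighted average of the four values $f_\tau(T)$, of which $f_{\{u,v\}}(T)$ is the largest.

Being positive and nondecreasing, $\rho$ is a nonnegative combination of indicators of upward-closed families. Using~\eqref{eq:fmono} and the claim, we conclude that
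\[
Z(\N)\bigl(R(\N)-R^*\bigr)=\sum_\tau Z_\tau(W)\bigl(f_\tau(W)-R^*\bigr)\ge\sum_\tau\rho_\tau g_\tau\ge0.
\]
Hence $\N$ is optimal. \qed

\section{Proof of Theorem~\ref{thm:sigma}}
\label{app:sigma}

Given $\varphi(a,b)$ with $a\in\{0,1\}^m$, call $a$ a \emph{witness} if $\varphi(a,b)=1$ for all $b$. Apply Lemma~\ref{lem:circuit} to $\neg\varphi$, and let $\alpha_i,\bar\alpha_i\in V$ be the variable for $a_i$ and its companion. Create a product for each variable in $V$, two products $o$ and $t$, and products $s_i,\bar s_i$ for $i\le m$. We use the same symbol for a product and its purchase indicator. Product $t$ has margin one, and the other margins are zero. Let $w=M^{2o-t-3E}$, where
\begin{align*}
E={}&t(1-o)+\sum_{C\in\mathcal C}\Bigl(\sum_{j\in C}z_j-o-(|C|-1)t\Bigr)^2\\
&+\sum_{i=1}^m\bigl[(s_i+\bar s_i-o)^2+s_i(1-\alpha_i)+\bar s_i(1-\bar\alpha_i)\bigr].
\end{align*}
All terms of $E$ are nonnegative integers, and a basket with $E\ge1$ has weight at most $1/M$. Since $\mathcal C$ covers $V$, the baskets with $E=0$ are the following:
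\begin{itemize}
\item The empty basket, of weight one, which is the only possibility if $o=0$.
\item For each $a$, one \emph{good} basket, of weight $M$. It has $o=t=1$, $z_j=1$ for all $j\in V$, and $(s_i,\bar s_i)=(a_i,1-a_i)$.
\item For each $(a,b)$ with $\varphi(a,b)=0$, one \emph{bad} basket, of weight $M^2$. It has $o=1$, $t=0$, $z$ equal to the extension of $(a,b)$, and $(s_i,\bar s_i)=(a_i,1-a_i)$.
\end{itemize}
The bad basket of $(a',b)$ is contained in the good basket of $a$ if and only if $a'=a$.

Let $n_0$ be the number of products, and let $\eta=2^{n_0}/M\le1$. If $a$ is a witness, then offering exactly its good basket earns at least $M/(M+1+\eta)\ge1-\eta$. Conversely, let $S$ be any assortment. If $S$ contains no good basket, then $R(S)\le\eta$, because $Z(S)\ge1$. If $S$ contains a bad basket, then again $R(S)\le\eta$, because $Z(S)\ge M^2$ and each basket with $t=1$ has weight at most $M$. Thus, if $R(S)>\eta$, then $S$ contains a good basket, and every good basket in $S$ belongs to a witness.

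Now apply Lemma~\ref{lem:normal}(b) with error at most $\eta$. The resulting number $n$ of products does not depend on $M$, so we can choose $M$ such that $\eta=2^{-n^c-3}$. The new optimal profit is at least $1-2\eta$ if a witness exists, and at most $2\eta$ otherwise. This proves~(a).

If a witness exists, then a $2^{-n^c}$-approximation returns an assortment with profit at least $8\eta(1-2\eta)>2\eta$. Its image $S$ satisfies $R(S)>\eta$. We can therefore decide whether a witness exists as follows: Look for a good basket in $S$, which takes linear time, and test its vector $a$ with one NP query. This puts a $\Sigma_2^p$-hard problem in $\mathrm{P}^{\mathrm{NP}}$ and proves~(b). \qed

\section{Proof of Theorem~\ref{thm:strength}}
\label{app:strength}

(a) Conditional on all other purchases, an offered product $i$ is bought with log-odds $\theta_{ii}+2\sum_{j\ne i}\theta_{ij}x_j$. This number lies in an interval $[\alpha_i,\alpha_i+D]$ that does not depend on the assortment. With $\psi(s)=e^s/(1+e^s)$, we get
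\[
p(x_i=1|S)\le\psi(\alpha_i+D)\le e^D\psi(\alpha_i)\le e^Dp(x_i=1|\N).
\]
Multiplying by $r_i\ge0$ and summing over $i$ gives $R(S)\le e^DR(\N)$.

\smallskip
(b) Consider formulas in conjunctive normal form in which each clause has three distinct variables and each variable occurs in five clauses. \cite{Feige} showed that, for some rational $\gamma\in(0,1)$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment satisfies at most a fraction $1-\gamma$ of the clauses. Let $D\ge80/\gamma$, and put
\[
k=\lceil40/\gamma\rceil,\qquad\beta=D/5,\qquad\kappa=\beta\gamma/4.
\]
Then $D/k\le\kappa/2$ and $\beta\gamma/8\ge2$. By taking disjoint copies of the formula, we may assume that its number $m$ of clauses exceeds any given constant.

Create a product $x_i$ for each variable, a product $z_j$ for each clause, products $y_1,\dots,y_k$, and a product $t$. Only $t$ has a nonzero margin, equal to one. Let $\ell_j(x)$ be the number of true literals in clause $j$, which is affine in $x$, and let $\bar z=|z|/m$. Define
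\begin{align*}
H(x,z)&=6|x|+\sum_jz_j\bigl(\ell_j(x)-\tfrac12\bigr),\\
\log w&=\beta H(x,z)+\beta\bigl(\bar z-1+\tfrac\gamma2\bigr)|y|+t\bigl(\tfrac Dk|y|-2D\bigr).
\end{align*}
The interactions of $x_i$, $z_j$, $y_h$, and $t$ have total strengths $5\beta$, $3\beta+k\beta/m$, $\beta+D/k$, and $D$, respectively. For $m\ge k$, all are at most $D$.

Fix any assortment $S$. Let $a$ indicate the offered variable products, viewed as a truth assignment. Let $z^*$ indicate the offered clause products whose clauses are satisfied by $a$. Raising some $x_i$ from zero to one adds six to the first term of $H$ and subtracts at most five from the second. Hence every basket in $S$ satisfies
\[
H(x,z)\le H(a,z)\le H(a,z^*)-\tfrac12\|z-z^*\|_1.
\]
The last two terms of $\log w$ have total absolute value at most $k\beta+2D$, and there are at most $2^{2m+k+1}$ baskets. Comparing with the basket $(x,z,y,t)=(a,z^*,0,0)$, we find that
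\begin{equation}
\label{eq:conc}
p\bigl(\|z-z^*\|_1>\gamma m/4\,\big|\,S\bigr)\le2^{2m+k+1}e^{k\beta+2D-\beta\gamma m/8}\le e^{-3D}
\end{equation}
for large $m$, since $4<e^2$.

If $t\notin S$, then $R(S)=0$. Otherwise, suppose that $k'$ of the products $y_h$ are offered, and write $s=\beta(\bar z-1+\gamma/2)$. Conditional on $(x,z)$, the odds of buying $t$ are
\begin{equation}
\label{eq:odds}
e^{-2D}\left(\frac{1+e^{s+D/k}}{1+e^s}\right)^{k'}.
\end{equation}
Suppose that $a$ satisfies at most a fraction $1-\gamma$ of the clauses. Outside the event in~\eqref{eq:conc}, we have $s\le-\kappa$, and so
\begin{equation}
\label{eq:low}
R(S)\le e^{-2D}(1+e^{-\kappa/2})^k+e^{-3D}.
\end{equation}
Suppose instead that $a$ satisfies all clauses and that all products $z_j,y_h,t$ are offered. Outside the same event, $s\ge\kappa$, and~\eqref{eq:odds} lies between $e^{-D}(1+e^{-\kappa})^{-k}$ and $e^{-D}$. A satisfiable formula therefore yields
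\begin{equation}
\label{eq:high}
R^*\ge\frac{(1-e^{-3D})\,e^{-D}}{(1+e^{-\kappa})^k(1+e^{-D})}.
\end{equation}
As $k$ does not depend on $D$, the ratio of the bounds~\eqref{eq:low} and~\eqref{eq:high} is $e^{-D}(1+O(e^{-\gamma D/40}))$.

To obtain rational weights, move each coefficient of $\log w$ slightly toward zero, with total change at most $e^{-D}$. This takes polynomial time and does not increase the interaction strength. By Remark~\ref{rem:round}, it preserves the estimate of the ratio. For $c_0=\gamma/50$ and large $D$, the ratio is strictly less than $(1+e^{-c_0D})e^{-D}$. On a satisfiable formula, an algorithm with this guarantee must then return an assortment whose assignment $a$ satisfies more than a fraction $1-\gamma$ of the clauses. Counting the clauses satisfied by $a$ solves the NP-hard problem above. \qed

\section{Proof of Theorem~\ref{thm:graph}}
\label{app:graph}

(a) For a graph of treewidth at most a constant $\tau$, a nice tree decomposition of width at most $\tau$ can be computed in polynomial time \citep{Bodlaender,Kloks}. Its root and leaves have empty bags. Each node other than a leaf introduces one product, forgets one product, or joins two children with the same bag as its own. Let $\nu$ be the number of nodes. For a node $b$, let $X_b$ be its bag and $F_b$ the set of products forgotten in its subtree. The \emph{table} of a partial assortment $T\subseteq F_b$ consists of the numbers
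\[
Z_b(T,x)=\sum_{y\subseteq T}\frac{w(x\cup y)}{w(x)},\qquad
N_b(T,x)=\sum_{y\subseteq T}\frac{w(x\cup y)}{w(x)}\,r(y)\qquad(x\subseteq X_b).
\]
At a leaf, $(Z_b,N_b)=(1,0)$. At the root, $N_b(T,\emptyset)/Z_b(T,\emptyset)=R(T)$. Tables obey the following rules, in which $c$ and $c'$ denote children of $b$.
\begin{itemize}
\item If $b$ introduces $i$, then $i$ has no neighbor in $F_b$. The entries at $x$ equal those of the child at $x\setminus\{i\}$.
\item If $b$ forgets $i$ and $i\notin T$, then the entries at $x$ equal those of the child at $x$. If $i\in T$, let $T'=T\setminus\{i\}$, $x'=x\cup\{i\}$, and $\omega=w(x')/w(x)$. Then
\begin{align*}
Z_b(T,x)&=Z_c(T',x)+\omega Z_c(T',x'),\\
N_b(T,x)&=N_c(T',x)+\omega\bigl(N_c(T',x')+r_iZ_c(T',x')\bigr).
\end{align*}
\item At a join, $F_c$ and $F_{c'}$ are disjoint and no edge connects them. Thus $Z_b=Z_cZ_{c'}$ and $N_b=N_cZ_{c'}+Z_cN_{c'}$, where the children are evaluated at $T\cap F_c$ and $T\cap F_{c'}$ and at the same $x$.
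\end{itemize}

Let $\rho=1+\varepsilon/(2\nu)$. Call two tables equivalent if they have the same zero entries and, for each nonzero entry, the same integer part of its logarithm to base $\rho$. Moving up from the leaves, apply the rules in all possible ways to the partial assortments stored at the children. Store one resulting partial assortment, with its exact table, from each equivalence class.

For an input of length $L$, all entries have polynomial length, and nonzero entries lie between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$. A table has at most $2^{\tau+2}$ entries. The number of classes, and hence the running time, is thus polynomial in $L$ and $1/\varepsilon$.

The rules are linear or bilinear with nonnegative coefficients. By induction, if the subtree of $b$ has $\nu_b$ nodes, then the table of any $T\subseteq F_b$ agrees entrywise with some stored table up to a factor of $\rho^{\nu_b}$ in either direction. The best assortment stored at the root therefore earns at least $\rho^{-2\nu}R^*\ge(1-\varepsilon)R^*$.

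\smallskip
(b) The graphs that exclude a fixed planar graph as a minor have bounded treewidth \citep{RS}. A minor-closed class of unbounded treewidth thus contains all planar graphs, and it suffices to treat these. By \citet[Theorem~2]{Pilz}, 3-SAT remains NP-complete if we are given a cycle that visits all clauses and then all variables, and whose union with the variable--clause incidence graph is planar. Number the clauses $1,\dots,m$ along this cycle, and compute a planar embedding. Each incidence edge lies inside the cycle (side~1) or outside it (side~2). An incidence edge that coincides with an edge of the cycle is drawn just inside. Let $\ell_{j\sigma}(x)$ count the true literals of clause $j$ whose edges lie on side $\sigma$.

Create a product $x_i$ for each variable, products $c_{j\sigma}$ and $z_{j\sigma}$ for each clause and side, and products $t_0,\dots,t_m$. Only $t_0$ has a nonzero margin, equal to one. Let $w=M^U$, where
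\begin{align*}
U&=7m|x|+3\sum_{j,\sigma}c_{j\sigma}\bigl(2\ell_{j\sigma}(x)-1\bigr)+t_0-2E,\\
E&=\sum_{j=1}^m\Bigl[(z_{j1}+z_{j2}-t_{j-1})^2+(z_{j1}+z_{j2}-t_j)^2+\sum_\sigma z_{j\sigma}(1-c_{j\sigma})\Bigr].
\end{align*}
The graph of this model is planar. To draw it, replace clause $j$ by the path $c_{j1},z_{j1},z_{j2},c_{j2}$ laid across the cycle, and place $t_0,\dots,t_m$ on the arcs before, between, and after the clauses. Each $t_j$ is adjacent only to the two middle nodes of each neighboring path.

Fix an assortment $S$, let $a$ indicate its variable products, and consider a basket that maximizes $U$ within $S$. It has $x=a$, since adding a variable product gains $7m$ and loses at most $6m$. It also has $c_{j\sigma}=0$ whenever $\ell_{j\sigma}(a)=0$, since dropping such a product gains three and loses at most two.

Suppose that $a$ violates clause $j$, so that $c_{j1}=c_{j2}=0$. Then $E=0$ forces $z_{j1}=z_{j2}=0$ and hence $t_0=0$. If $t_0=1$, we thus have $t_0-2E<0$, and dropping all products $z$ and $t$ increases $U$. Every maximizer therefore has $t_0=0$.

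Suppose instead that $a$ satisfies the formula and that all products $c,z,t$ are offered. The choice $c_{j\sigma}=\ind[\ell_{j\sigma}(a)\ge1]$ maximizes the second term of $U$. It also allows $t_0-2E$ to attain its maximum of one: Set all $t_j=1$, and for each clause set $z_{j\sigma}=1$ on exactly one side with a true literal. Every maximizer therefore has $t_0=1$.

Since $U$ is integer-valued, the baskets that are not maximizers have total probability at most $\eta=2^n/M$. Hence $R(S)\le\eta$ in the first case, and $R(S)\ge1-\eta$ in the second. We may take $c$ to be a positive integer and choose $M=2^{n+n^c+2}$, so that $2^{-n^c}(1-\eta)>\eta$. A $2^{-n^c}$-approximation then produces a satisfying assignment whenever one exists. \qed

\begin{thebibliography}{99}
\small

\bibitem[Bodlaender(1996)]{Bodlaender}
Bodlaender, H.~L. (1996). A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM Journal on Computing}, 25(6).

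\bibitem[Chen et~al.(2022)]{Chen}
Chen, X., Li, J., Li, M., Zhao, T., and Zhou, Y. (2022). Assortment optimization under the multivariate MNL model. arXiv:2209.15220.

\bibitem[Chen and Mossel(2023)]{ChenMossel}
Chen, Z. and Mossel, E. (2023). Influence maximization in Ising models. arXiv:2309.05206.

\bibitem[de~Campos(2011)]{deCampos}
de~Campos, C.~P. (2011). New complexity results for MAP in Bayesian networks. In \emph{Proceedings of IJCAI}.

\bibitem[Feige(1998)]{Feige}
Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4).

\bibitem[Fenner et~al.(1994)]{Fenner}
Fenner, S.~A., Fortnow, L.~J., and Kurtz, S.~A. (1994). Gap-definable counting classes. \emph{Journal of Computer and System Sciences}, 48(1).

\bibitem[Fortuin et~al.(1971)]{FKG}
Fortuin, C.~M., Kasteleyn, P.~W., and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. \emph{Communications in Mathematical Physics}, 22.

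\bibitem[Gu and Perales(2012)]{Gu}
Gu, M. and Perales, \'A. (2012). Encoding universal computation in the ground states of Ising lattices. \emph{Physical Review E}, 86.

\bibitem[Hayakawa(2026)]{Hayakawa}
Hayakawa, R. (2026). Postselection in thermal correlations: The sign of spin influence in the Ising model at fixed temperature. arXiv:2612.31234.

\bibitem[He et~al.(2026)]{He}
He, T., Wu, Z., and Zhang, Y. (2026). Assortment optimization under logit-based multi-purchase choice models. arXiv:2603.26056.

\bibitem[Jasin et~al.(2024)]{Jasin}
Jasin, S., Lyu, C., Najafi, S., and Zhang, H. (2024). Assortment optimization with multi-item basket purchase under multivariate MNL model. \emph{Manufacturing \& Service Operations Management}, 26(1).

\bibitem[Kloks(1994)]{Kloks}
Kloks, T. (1994). \emph{Treewidth: Computations and Approximations}. Springer.

\bibitem[Littman et~al.(1998)]{Littman}
Littman, M.~L., Goldsmith, J., and Mundhenk, M. (1998). The computational complexity of probabilistic planning. \emph{Journal of Artificial Intelligence Research}, 9.

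\bibitem[Park and Darwiche(2004)]{Park}
Park, J.~D. and Darwiche, A. (2004). Complexity results and approximation strategies for MAP explanations. \emph{Journal of Artificial Intelligence Research}, 21.

\bibitem[Pilz(2019)]{Pilz}
Pilz, A. (2019). Planar 3-SAT with a clause/variable cycle. \emph{Discrete Mathematics \& Theoretical Computer Science}, 21(3).

\bibitem[Robertson and Seymour(1986)]{RS}
Robertson, N. and Seymour, P.~D. (1986). Graph minors. V. Excluding a planar graph. \emph{Journal of Combinatorial Theory, Series B}, 41(1).

\bibitem[Russell and Petersen(2000)]{Russell}
Russell, G.~J. and Petersen, A. (2000). Analysis of cross category dependence in market basket selection. \emph{Journal of Retailing}, 76(3).

\bibitem[Stockmeyer(1976)]{Stockmeyer}
Stockmeyer, L.~J. (1976). The polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3(1).

\bibitem[Toda(1991)]{Toda}
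Toda, S. (1991). PP is as hard as the polynomial-time hierarchy. \emph{SIAM Journal on Computing}, 20(5).

\bibitem[Tulabandhula et~al.(2023)]{Tulabandhula}
Tulabandhula, T., Sinha, D., Karra, S.~R., and Patidar, P. (2023). Multi-purchase behavior: Modeling, estimation, and optimization. \emph{Manufacturing \& Service Operations Management}, 25(6).

\bibitem[Valiant(1979)]{Valiant}
Valiant, L.~G. (1979). The complexity of enumeration and reliability problems. \emph{SIAM Journal on Computing}, 8(3).

\bibitem[Vasilyev et~al.(2025)]{VMS}
Vasilyev, A., Maier, S., and Seifert, R.~W. (2025). Assortment optimization given basket shopping behavior using the Ising model. arXiv:2502.16260.

\end{thebibliography}

\end{document}
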